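# On the length of paths between near ground states of full RSB spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spherical mixed even $p$-spin models without external field whose covariance $\nu$ has a 2-spin term, is not quadratic, and has $(\nu'')^{-1/2}$ concave. Fix a small $\epsilon$. We prove that, with high probability as $N\to\infty$, the shortest path that travels a macroscopic distance while staying within $\epsilon N$ of the ground state energy has length $\sqrt N\exp(\Theta(\epsilon^{-1/2}))$. The proof uses the model with vector spins. At finite temperature, we show that an entrywise concavity condition excludes gaps in the Parisi measure for every positive definite constraint. At zero temperature, we deduce a formula for the largest energy that all copies can reach at once.

## 1. Near ground states and the vector model

The spherical spin glass is one of the few random landscapes whose top can be described in detail. Its free energy is given by the formula of Crisanti and Sommers [7], proved for even models by Talagrand [20]. The zero temperature version is due to Chen and Sen [6] and Jagannath and Tobasco [12]. Under full replica symmetry breaking (RSB), near ground states occur at every overlap [2], can be arranged on a continuously branching tree [19], and have soft Hessian directions [18].

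It is then natural to ask whether one can walk between distant near ground states without coming down, and how long the walk must be. The connectivity of level sets has been discussed in physics (see [13]), but we know of no earlier estimate of this length.

A walk is described by the overlaps between its points. The question therefore belongs to the vector model, in which $m$ copies are constrained to have a given overlap matrix $Q$. Franz, Parisi and Virasoro [9] used such copies to compute the cost of violating ultrametricity. Panchenko and Talagrand [17] bounded their free energy, and Ko [14, 15] computed it; see [5] for a recent extension. Auffinger and Zhou [3] began the study of the minimizers and of the zero temperature limit. For fixed $m$, they obtain an optimal constraint by compactness. They also treat two examples: the SK model for every $Q$, and a full RSB model for one $2\times2$ matrix $Q$.

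We determine how far these two examples extend when $m$ and $Q$ are arbitrary. Full RSB extends to every positive definite constraint, under an entrywise concavity condition (Theorem 7). The flexibility of the SK model, where every constraint is optimal for identical copies in zero field, does not extend. Under assumption (A) below, a constraint describing a path comes within $\epsilon$ of the optimum only if $m\ge\exp(c/\sqrt\epsilon)$, and an example shows that this is sharp up to the constant (Theorem 4). The main results are stated in Section 2.

We now define the model. Let $S_N$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$, and let $R(\sigma,\tau)=\sigma\cdot\tau/N$. For even $p\geq2$ and i.i.d. standard Gaussians $g$, set
$$H_{N,p}(\sigma)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}.$$
Copy $j$ has coefficients $\beta_p(j)\ge0$ with $\sum_p2^p\beta_p(j)^2<\infty$, and a field $h_j$. Put $\xi_{ij}(s)=\sum_p\beta_p(i)\beta_p(j)s^p$. The functions $\xi,\xi',\xi''$ act on matrices entry by entry. We write $\odot$ for the Hadamard product, $\langle\cdot,\cdot\rangle$ for the Frobenius product, and $\operatorname{Sum}$ for the sum of all entries.

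A *constraint* is a positive definite $m\times m$ matrix $Q$ with unit diagonal. Let $\mathcal Q_N^\eta$ be the set of $(\sigma^1,\dots,\sigma^m)\in S_N^m$ with $|R(\sigma^i,\sigma^j)-Q_{ij}|\le\eta$ for all $i,j$. With $\lambda_N$ the uniform probability measure on $S_N$, let
$$Z_N^\eta=\int_{\mathcal Q_N^\eta}\exp\sum_j\Big(\sum_p\beta_p(j)H_{N,p}(\sigma^j)+h_j\sum_i\sigma_i^j\Big)\,d\lambda_N^{\otimes m}.$$

Let $\Phi$ be a Lipschitz path of symmetric matrices on $[0,m]$, from $0$ to $Q$, with $\Phi'\succeq0$ and $\operatorname{tr}\Phi(t)=t$. Let $\mu$ be a probability measure on $[0,m]$ with distribution function $x$, and let $t_*=\max\operatorname{supp}\mu$. We require $Q-\Phi(t_*)\succ0$. Set $D(t)=\int_t^mx\Phi'$ and
$$\mathscr C(x,\Phi)=\frac12\Big[\int_0^mx\langle\xi'(\Phi)+hh^{\mathsf T},\Phi'\rangle\,dt+\log\det D(T)+\int_0^T\langle D^{-1},\Phi'\rangle\,dt\Big].\tag{1}$$
The value is the same for every $T\ge t_*$ with $Q-\Phi(T)\succ0$.

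**Theorem 1** ([14, Theorem 2.1]; [15, Theorem 3 and Proposition 1]). *For every constraint $Q$,*
$$\lim_{\eta\to0}\lim_{N\to\infty}\frac1N\mathbb E\log Z_N^\eta=\inf_{x,\Phi}\mathscr C(x,\Phi),$$
*and the infimum is attained. The inner limit may be read as an upper or a lower limit.*

*Remark 1.* We use three elementary invariances of (1).

- Any Lipschitz parametrization of $\Phi$, on any interval, may be used. Reparametrizing by the trace and pushing $\mu$ forward does not change (1).
- Where $x$ is constant, $\Phi$ may be replaced by any monotone path with the same ends. There $\langle D^{-1},\Phi'\rangle=-x^{-1}(\log\det D)'$ if $x>0$, and $D$ is constant if $x=0$. We always take $\Phi$ linear on $[t_*,m]$.
- The infimum is also attained when the endpoint is any matrix $U\succ0$ with $U_{jj}\le1$. Diagonal rescaling reduces this case to Theorem 1 with coefficients $\beta_p(j)U_{jj}^{p/2}$.

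## 2. The length of a path at zero temperature

Let $H_N=\sum_p\gamma_pH_{N,p}$ and $\nu(s)=\sum_p\gamma_p^2s^p$, where $p$ is even and $\sum_p2^p\gamma_p^2<\infty$. We assume:

**(A)** $\gamma_2>0$, $\gamma_p>0$ for some $p\ge4$, and $(\nu'')^{-1/2}$ is concave on $[0,1]$.

Examples are $\nu(s)=s^2+\gamma^2s^4$ with $0<\gamma^2\le1/12$, and $\nu(s)=\cosh s-1$. Since $(\nu'')^{-1/2}$ is even, analytic and not constant, it is strictly concave on $[-1,1]$. The ground state energy is [6, 12]
$$E_*=\int_0^1\sqrt{\nu''(s)}\,ds.$$
We also use a standard bound (see [10, Section 2]). There is $C_0=C_0(\nu)$ such that, with probability tending to one,
$$|H_N|\le C_0N,\qquad|\nabla H_N|\le C_0\sqrt N,\qquad\|\nabla^2H_N\|\le C_0\tag{2}$$
on the ball of radius $\sqrt N$. We may also assume $\mathbb E\max_{S_N}|H_N|\le C_0N$.

For $r\in(0,1)$, let $\sqrt N\,\mathcal L_N(\epsilon,r)$ be the infimum of the lengths of paths in
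$$\{\sigma\in S_N:H_N(\sigma)\ge(E_*-\epsilon)N\}$$
whose two ends have overlap at most $r$.

**Theorem 2.** *Assume (A) and let $r\in(0,1)$. There are $c,C,\epsilon_0>0$, depending on $\nu$ and $r$, such that for every $\epsilon\in(0,\epsilon_0)$,*
$$\lim_{N\to\infty}\mathbb P\Big(e^{c/\sqrt\epsilon}\le\mathcal L_N(\epsilon,r)\le e^{C/\sqrt\epsilon}\Big)=1.$$

The lower bound applies to every path, however it depends on the disorder. The upper bound produces one path; it does not say that any two near ground states can be joined.

### 2.1 A formula for the simultaneous ground state energy

The ground state energy in [3] maximizes the sum of the energies of the copies. For a path we need every copy to be high, so we study
$$V_N^\eta(Q)=\max_{\mathcal Q_N^\eta}\ \min_j\frac{H_N(\sigma^j)}N.$$
A *coupled path* ending at $Q$ consists of a Lipschitz path $\Phi$ of symmetric matrices from $0$ to $Q$, and a measurable matrix function $X$, such that almost everywhere
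$$\begin{pmatrix}\Phi'&X\\X^{\mathsf T}&K\end{pmatrix}\succeq0,\qquad\text{where }K=\nu''(\Phi)\odot\Phi'.\tag{3}$$
Let $\mathscr A(Q)$ be the supremum of $\min_j\int X_{jj}\,dt$ over all coupled paths ending at $Q$.

**Theorem 3.** *Assume (A). For every constraint $Q$, every $\zeta>0$ and all sufficiently small $\eta>0$,*
$$\lim_{N\to\infty}\mathbb P\big(|V_N^\eta(Q)-\mathscr A(Q)|\le\zeta\big)=1.$$

We defer the proof to Section 4. The formula is a matrix version of the energy reached by the incremental algorithms of [19, 8, 11]. In that picture, (3) is the joint covariance of the increments of the spins and of the gradients.

Let $n(\epsilon,r)$ be the least $n$ for which some constraint $(Q_{ij})_{0\le i,j\le n}$ satisfies
$$Q_{j-1,j}\ge1-\epsilon\quad(1\le j\le n),\qquad Q_{0n}\le r,\qquad\mathscr A(Q)\ge E_*-\epsilon.\tag{4}$$

**Theorem 4.** *Assume (A) and let $r\in(0,1)$. There are $c,C>0$ such that $e^{c/\sqrt\epsilon}\le n(\epsilon,r)\le e^{C/\sqrt\epsilon}$ for all small $\epsilon$.*

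#### 2.1.1 Example: the SK model

If $\nu(s)=s^2$, the top $m$ eigenvalues of the coupling matrix all converge to the spectral edge. Every constraint can be realized in the span of their eigenvectors, so every constraint is optimal. In particular $\mathcal L_N(\epsilon,r)\le\pi/2$ with high probability. By Theorem 2, an arbitrarily small quartic term turns this bounded length into $\exp(\Theta(\epsilon^{-1/2}))$.

### 2.2 Proof of the upper bound in Theorem 4

Let $\delta>0$ be small, $\alpha(t)=e^{t/\delta}$ and $n=\lceil e^{1/\delta}/\delta\rceil$. For $t\in[0,1]$, define
$$\Phi_{ij}(t)=\int_0^te^{-\alpha(u)|i-j|/n}\,du,\qquad Q=\Phi(1).$$
Then $Q$ is a constraint, and
$$Q_{0n}\le\int_0^1\frac{dt}{\alpha}\le\delta,\qquad1-Q_{j-1,j}\le\frac1n\int_0^1\alpha\,dt\le\delta^2.$$

Fix $t>0$. Let $k$ equal $p-2$ with probability $p(p-1)\gamma_p^2t^{p-2}/\nu''(t)$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,t]$, and put $S=\sum_{l\le k}\alpha(U_l)/\alpha(t)$. Expanding $\nu''$ gives
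$$K_{ij}(t)=\nu''(t)\,\mathbb Ee^{-\alpha(t)(1+S)|i-j|/n},\qquad\mathbb ES\le\frac{t\nu'''(t)}{\nu''(t)}\cdot\frac\delta t=\delta\,\frac{\nu'''(t)}{\nu''(t)}.$$

The function $e^{-\alpha|s|}$ is the Fourier transform of the Cauchy density $f_\alpha(y)=\alpha/(\pi(\alpha^2+y^2))$. The ratio $f_{\alpha(1+S)}/f_\alpha$ lies between $(1+S)^{-1}$ and $1+S$. Hence the densities $f=f_{\alpha(t)}$ and $g=\mathbb Ef_{\alpha(t)(1+S)}$ satisfy $|g/f-1|\le\mathbb ES$. Define
$$X_{ij}(t)=\sqrt{\nu''(t)}\int\cos\big(y(i-j)/n\big)\sqrt{f(y)g(y)}\,dy.$$
The matrix (3) is then the Gram matrix of the functions $e^{\mathrm iyj/n}\sqrt f$ and $e^{\mathrm iyj/n}\sqrt{\nu''(t)g}$, so $(\Phi,X)$ is a coupled path. Moreover,
$$\int\sqrt{fg}=1-\frac12\int(\sqrt f-\sqrt g)^2\ge1-\frac12(\mathbb ES)^2.$$
Therefore
$$\mathscr A(Q)\ge E_*-\frac{\delta^2}2\int_0^1\frac{\nu'''(t)^2}{\nu''(t)^{3/2}}\,dt.$$
Taking $\delta$ to be a small multiple of $\sqrt\epsilon$ gives (4). ∎

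### 2.3 Proof of the lower bound in Theorem 4

Think of $\Phi(t)$ as the Gram matrix of points that grow from the origin by orthogonal increments. We will see that two points at squared distance $\delta$ must either separate at a linear rate or lose energy at a rate of order $\delta^2$. This only concerns pairs, and the difficulty is to find one copy that accumulates the losses. The next lemma does this. In it, $\theta_j$ plays the role of a clock and $a_j$ of a loss.

**Lemma 5.** *Let $\rho_t$, $t\in[t_0,t_1]$, be pseudometrics on $\{0,\dots,n\}$ that are continuous and nondecreasing in $t$. Assume $\rho_{t_0}(0,n)>6$ and $\rho_{t_1}(j-1,j)\le1$ for all $j$. Let $\theta_j$ and $a_j$ be nondecreasing Lipschitz functions such that, for almost every $t$,*
$$\theta_k'\le a_i'+a_k'\qquad\text{whenever }1/3\le\rho_t(i,k)\le9.\tag{5}$$
*Then*
$$\min_j\big(\theta_j(t_1)-\theta_j(t_0)\big)\le100\max_j\big(a_j(t_1)-a_j(t_0)\big).$$

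*Proof.* Replace $\theta_0$ and $\theta_n$ by constants, which preserves (5). Set
$$s_j(t)=50\big(a_j(t_1)-a_j(t)\big)-\big(\theta_j(t_1)-\theta_j(t)\big).$$
Thus $s_0,s_n\ge0$.

A *chain* is a subset of $\{0,\dots,n\}$ containing $0$ and $n$. Its elements are called vertices, and two consecutive vertices form an edge, whose length is measured by $\rho_t$. A *run* from a vertex $z$ is a list $z=z_0,\dots,z_l$ of consecutive vertices, going left or right, with $l\ge0$. Its value is the weighted average
$$\sum_{k<l}2^{-k-1}s_{z_k}+2^{-l}s_{z_l}.$$
Let $s_z^-$ and $s_z^+$ be the largest values of runs from $z$ going left and right. For an edge $yz$ with $y<z$,
$$s_z^-=\max\Big(s_z,\frac{s_z+s_y^-}2\Big),\qquad s_y^+=\max\Big(s_y,\frac{s_y+s_z^+}2\Big).\tag{6}$$
We say that this edge *holds* $z$ if $s_z+s_y^-\ge0$, and holds $y$ if $s_y+s_z^+\ge0$. A chain is *valid* at time $t$ if:

- (a) every vertex $z$ has $\max(s_z^-,s_z^+)\ge0$;
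- (b) every edge has length at most $2+2\cdot(\text{number of ends that it holds})$.

The full chain is valid at $t_1$, and the set of times at which some chain is valid is closed. Let $\tau$ be its minimum, and take a chain that is valid at $\tau$ and has the fewest vertices. Call an edge *short* if its length at time $\tau$ is less than $1$, and *long* otherwise. If we delete a block of vertices and no remaining $s^\pm$ decreases, then validity only needs to be checked on the new edge.

*Step 1: no three consecutive edges are short.* Otherwise let $yz$ be the middle one. By symmetry assume $s_y\le s_z$. Let $v$ be the left neighbor of $y$, and delete $y$.

By (6), $s_y^+\le s_z^+$, so $s_v^+$ does not decrease. If $s_z^->s_z$ before the deletion, then $s_y^->s_z\ge s_y$, and hence $s_v^->s_y^-$. So $s_z^-$ does not decrease either. By (6), no other $s^\pm$ decreases. The new edge has length less than $2$, which contradicts minimality.

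*Step 2: every interior vertex starts either a run of positive value, or a run of nonnegative value that contains a long edge.* Suppose $z$ does neither. Then $s_z\le\max(s_z^-,s_z^+)=0$. Let $y$ and $u$ be its left and right neighbors. We have $s_y^-\ge0$. Indeed, otherwise $s_y<0$ and $s_y^+\ge0$, which forces $s_z^+\ge-s_y>0$. Likewise $s_u^+\ge0$.

Suppose first that $s_z=0$. Both edges at $z$ hold $z$, so both are short. Delete $z$. Since $s_z^-\le s_y^-$ and $s_z^+\le s_u^+$, no $s^\pm$ decreases. The new edge has length less than $2$, a contradiction.

Suppose next that $s_z<0$. By symmetry assume $s_z^+=0$. A run attaining this value has only short edges, hence at most two. Let $g$ be its first vertex with $s_g\ge0$. Delete $z$ and any vertex strictly between $z$ and $g$. The deleted vertices have $s<0$, so they have $s^-\le s_y^-$ and $s^+\le s_g^+$. Thus no $s^\pm$ decreases.

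The new edge $yg$ holds $g$, and it holds $y$ if $yz$ did. Its length exceeds that of $yz$ by less than $2$. If $yz$ was short, the new length is less than $3$, and (b) holds. If $yz$ was long, it did not hold $z$, so the bound in (b) has increased by $2$. In both cases we contradict minimality.

*Step 3: $\tau=t_0$.* Consider a run that contains a long edge, and denote its weights by $w_k$. By Step 1, each of its vertices $k$ is within two short edges of an end of a long edge of the run. That edge has length between $1$ and $6$. So one of its ends $i$ satisfies $1/2\le\rho_\tau(i,k)\le8$, and is at most three positions from $k$.

We have $w_k\le8w_i$, and each $i$ is chosen by at most six vertices $k$. By (5) and continuity,
$$\sum w_k\theta_k'\le49\sum w_ka_k'$$
almost everywhere near $\tau$. Hence the value of the run does not decrease when $t$ is lowered slightly from $\tau$.

If $\tau>t_0$, Step 2 now shows that (a) persists slightly before $\tau$. So does (b): lengths do not increase, and a long edge keeps holding the ends that it held. This contradicts the definition of $\tau$.

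At time $t_0$ all edges have length at most $6$, so the chain has an interior vertex $z$. By (a), some run from $z$ has nonnegative value. This run gives weight at least $1/2$ to $z$. Therefore
$$0\le50\max_j\big(a_j(t_1)-a_j(t_0)\big)-\tfrac12\big(\theta_z(t_1)-\theta_z(t_0)\big).\qquad∎$$

We now prove the lower bound. Let $Q$ satisfy (4), and choose a coupled path on $[0,t_1]$ with $\int X_{jj}\ge E_*-2\epsilon$ for every $j$. Put $\delta=\Lambda\sqrt\epsilon$, where $\Lambda$ is a large constant to be chosen and $\epsilon$ is small in terms of $\Lambda$. Assume, for a contradiction, that
$$\log(n+1)\le\frac1{\Lambda^2\delta}.\tag{7}$$
The constants $c_1,c_2,C_1,C_2$ below depend only on $\nu$.

**The estimate for pairs.** Write $q_j=\Phi_{jj}$ and $d_{ij}=q_i+q_j-2\Phi_{ij}$. By (3), for almost every $t$ there are vectors $u_j,v_j$ with
$$u_i\cdot u_j=\Phi_{ij}',\qquad v_i\cdot v_j=(1-\chi_{ij})\Phi_{ij}',\qquad u_j\cdot v_j=\frac{X_{jj}}{\sqrt{\nu''(q_j)}},$$
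where
$$\chi_{ij}=1-\frac{\nu''(\Phi_{ij})}{\sqrt{\nu''(q_i)\nu''(q_j)}}.$$
In particular, $|u_j|^2=|v_j|^2=q_j'$ and $d_{ij}'=|u_i-u_j|^2\ge0$. Set $\ell_j=|u_j-v_j|^2$. Then
$$\int\sqrt{\nu''(q_j)}\,\ell_j\,dt=2\Big(E_*-\int X_{jj}\,dt\Big)\le4\epsilon.\tag{8}$$
Since $\chi_{ij}\Phi_{ij}'=(u_i-v_i)\cdot u_j+v_i\cdot(u_j-v_j)$, we also have
$$|\chi_{ij}\Phi_{ij}'|\le\sqrt{(\ell_i+\ell_j)(q_i'+q_j')}.\tag{9}$$

We claim that $\chi_{ij}\ge c_1d_{ij}$ when $q_i+q_j\ge1/2$ and $d_{ij}\le1/2$. Write $\nu''=2\gamma_2^2+\psi$ and $\bar q=(q_i+q_j)/2$. The Cauchy–Schwarz inequality gives $\psi(\Phi_{ij})^2\le\psi(q_i)\psi(q_j)$. Together with the convexity of $\psi$, this yields
$$\nu''(q_i)\nu''(q_j)-\nu''(\Phi_{ij})^2\ge4\gamma_2^2\big(\psi(\bar q)-\psi(\bar q-d_{ij}/2)\big).$$
Here $\bar q\ge1/4\ge d_{ij}/2$, and $\psi$ is a nonzero power series with nonnegative coefficients. So the right side is at least a constant times $d_{ij}$, which proves the claim.

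Define
$$\rho_{ij}=\sqrt{d_{ij}/\delta},\qquad\varphi_j(t)=C_1\delta^{-3}\int_0^t\ell_j,\qquad\omega_{ij}=\rho_{ij}^2+\varphi_i+\varphi_j.$$
For $C_1$ large enough, (9), the claim and the arithmetic–geometric mean inequality give
$$\omega_{ij}'\ge\frac{q_i'+q_j'}{2\delta}\qquad\text{if }\rho_{ij}\ge\tfrac16,\quad d_{ij}\le\tfrac12,\quad q_i+q_j\ge\tfrac12.\tag{10}$$
By (8), $\varphi_j\le\Pi:=C_2/(\Lambda^2\delta)$. By (7), for $\Lambda$ large,
$$\log(n+1)+\Pi\le\frac1{2\delta}.\tag{11}$$

**Counting separation as a loss.** Set
$$M_i=\sum_je^{-\omega_{ij}},\qquad\tilde M_i=\sum_j(100-\rho_{ij}^2)_+\,e^{-\varphi_i-\varphi_j},\qquad a_i=-\log M_i-\log\tilde M_i.$$
Every term of $M_i$ and $\tilde M_i$ is nonincreasing. Bounding both sums below by the term $j=i$ shows that
$$a_i(t_1)-a_i(0)\le2\log(n+1)+4\Pi.\tag{12}$$
We claim that
$$a_i'+a_k'\ge\frac{c_2q_k'}\delta\qquad\text{if }\tfrac13\le\rho_{ik}\le9\text{ and }q_k\ge\tfrac12.\tag{13}$$

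Consider the probability weights $\pi_j=e^{-\omega_{kj}}/M_k$, so that $a_k'\ge\sum_j\pi_j\omega_{kj}'$. We split the indices $j$ into three classes.

- By (11), the indices with $d_{kj}>1/2$ have total weight at most $\pi_k$, hence at most $1/2$.
- If $\rho_{kj}\ge1/6$ and $d_{kj}\le1/2$, then $\omega_{kj}'\ge q_k'/(2\delta)$ by (10).
- If $j\in J:=\{j:\rho_{kj}<1/6\}$, then $\omega_{kj}'+q_j'/\delta\ge q_k'/(2\delta)$, because $|u_k|^2\le2|u_k-u_j|^2+2|u_j|^2$.

It follows that
$$a_k'+\sum_{j\in J}\pi_j\frac{q_j'}\delta\ge\frac{q_k'}{4\delta}.\tag{14}$$

For $j\in J$ we have $1/6\le\rho_{ij}\le9+1/6$. Also $\sqrt{q_i},\sqrt{q_j}\ge\sqrt{q_k}-9\sqrt\delta$. So (10) applies to the pair $i,j$, and
$$-\tilde M_i'\ge\sum_{j\in J}e^{-\varphi_i-\varphi_j}\omega_{ij}'\ge e^{\varphi_k-\varphi_i}M_k\sum_{j\in J}\pi_j\frac{q_j'}{2\delta}.$$
Only indices with $\rho_{kj}\le19$ contribute to $\tilde M_i$, so $\tilde M_i\le100e^{361}e^{\varphi_k-\varphi_i}M_k$. The sum in (14) is therefore at most $200e^{361}a_i'$. This proves (13), and hence (5) with
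$$\theta_k=c_2(q_k-\tfrac12)_+/\delta.$$

**Conclusion.** By (4), at time $t_1$ we have $\rho_{j-1,j}\le1$ and $d_{0n}\ge2(1-r)$. Let $t_0$ be the first time at which $\max_{i,j}\rho_{ij}=7$. Since $d_{0n}'\le2(q_0'+q_n')$,
$$2(1-r)-49\delta\le2\big(1-q_0(t_0)\big)+2\big(1-q_n(t_0)\big).$$
At time $t_0$, any two of the $q_j$ differ by at most $14\sqrt\delta$. Thus $1-q_j(t_0)\ge(1-r)/3$ for all $j$, when $\delta$ is small.

Apply Lemma 5 to the indices lying between a pair at distance $7$ at time $t_0$. With (7) and (12), it gives
$$\frac{c_2(1-r)}{3\delta}\le\frac{100(2+4C_2)}{\Lambda^2\delta}.$$
This is false for large $\Lambda$. So (7) fails, and $\log(n+1)>\Lambda^{-3}\epsilon^{-1/2}$. ∎

### 2.4 Proof of Theorem 2

*Upper bound.* Let $\epsilon'$ be a small multiple of $\epsilon$. Apply Theorem 4 with parameters $\epsilon'$ and $r/2$, and then Theorem 3. With high probability we obtain points $\sigma^0,\dots,\sigma^n$, with $n\le e^{C/\sqrt{\epsilon'}}$, whose energies are all at least $(E_*-2\epsilon')N$. Their consecutive overlaps are at least $1-2\epsilon'$, and $R(\sigma^0,\sigma^n)\le r$.

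Join consecutive points by great circle arcs, each of angle $O(\sqrt{\epsilon'})$. By (2), the second derivative of $H_N$ in the angle is at most $2C_0N$ in absolute value. So the arcs lose only $O(\epsilon'N)$ in energy. Their total length is at most $n\sqrt N$.

*Lower bound.* Let $L=e^{c'/\sqrt\epsilon}$ and $n=\lceil L/\sqrt\epsilon\rceil$. Suppose there is a path as in the definition of $\mathcal L_N$, of length at most $L\sqrt N$. Cut it into $n$ pieces of equal length. The resulting points $\sigma^j$ have consecutive overlaps at least $1-\epsilon/2$.

Replace $\sigma^j$ by $\sqrt{1-\epsilon^2}\,\sigma^j+\epsilon\tau^j$, where the $\tau^j\in S_N$ are orthogonal to each other and to all the $\sigma^i$. By (2), the new points have energies at least $(E_*-C_3\epsilon)N$, with $C_3=1+2C_0$. Their overlap matrix lies in the compact set $\mathcal K$ of constraints that satisfy $Q\succeq\epsilon^2I$ and the first two conditions in (4).

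If $c'$ is small, Theorem 4 gives $n<n(2C_3\epsilon,r)$. Hence $\mathscr A(Q)<E_*-2C_3\epsilon$ for every $Q\in\mathcal K$. By Theorem 3, each $Q\in\mathcal K$ has some $\eta>0$ such that $V_N^\eta(Q)<E_*-C_3\epsilon$ with high probability. Finitely many of these neighborhoods cover $\mathcal K$, so with high probability no such path exists. ∎

## 3. The Crisanti–Sommers functional at finite temperature

In this section the coefficients $\beta_p(j)$ and the field $h$ are general. For $t$ with $D(t)\succ0$, define
$$P(t)=\int_0^tD^{-1}\Phi'D^{-1},\qquad G=P-\xi'(\Phi)-hh^{\mathsf T},\qquad f(t)=\int_0^t\langle G,\Phi'\rangle.$$

The equation $G=0$ on the support appears in [3, Section 3]; see [4] for several species. As noted in [15], variations of $\Phi$ must preserve monotonicity, so at first they give only inequalities. We include a proof that uses only such variations.

**Lemma 6.** *Let $(x,\Phi)$ be a minimizer, with any endpoint and parametrization allowed in Remark 1. Let $t\in\operatorname{supp}\mu$.*

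1. *$G(t)=0$.*
2. *$f(s)\ge f(t)$ whenever $D(s)\succ0$.*
3. *If $\Phi'$ equals a constant $Z$ on one side of $t$, then $\langle Z,\xi''(\Phi(t))\odot Z\rangle\le\langle Z,D(t)^{-1}ZD(t)^{-1}\rangle$.*

*Proof.* Extend $\Phi$ and $x$ by zero to $[-1,0)$. Let $Y$ be Lipschitz on $[-1,t_*]$, with $Y(-1)=0$, and suppose $\Phi+\theta Y$ is monotone for small $\theta>0$. Since $D(t_*)\succ0$, this path can be continued linearly to the endpoint.

The derivative of $D(t)$ in $\theta$ is $-x(t)Y(t)-\int_{(t,t_*]}Y\,d\mu$. Take $T=t_*$ in (1). The first term contributes $-\int\langle\xi'(\Phi)+hh^{\mathsf T},Y\rangle\,d\mu$ to the derivative of $2\mathscr C$. The other two terms contribute
$$-\langle D(t_*)^{-1},Y(t_*)\rangle+\int_{-1}^{t_*}\big(\langle D^{-1},Y'\rangle+x\langle P',Y\rangle\big)\,dt+\int\langle P,Y\rangle\,d\mu.$$
Since $(D^{-1})'=xP'$, everything but the last integral cancels. With $\Gamma(t)=\int_{(t,t_*]}G\,d\mu$, minimality gives
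$$0\le\int\langle G,Y\rangle\,d\mu=\int_{-1}^{t_*}\langle\Gamma,Y'\rangle\,dt.$$
Any bounded $Y'\succeq0$ is allowed, so $\Gamma\succeq0$. The choice $Y=-\Phi$ then gives $\Gamma\Phi'=0$ almost everywhere.

Put $\tilde\Gamma=D\Gamma D\succeq0$. As $D'=-x\Phi'$, the product rule gives $\tilde\Gamma(t)=\int_{(t,t_*]}DGD\,d\mu$. Integrating by parts,
$$\int\langle DGD,G\rangle\,d\mu=-\langle\tilde\Gamma(-1),hh^{\mathsf T}\rangle+\int_{-1}^{t_*}\big(\langle\Gamma,\Phi'\rangle-\langle\tilde\Gamma,\xi''(\Phi)\odot\Phi'\rangle\big)\,dt.$$
The right side is at most $0$ by the Schur product theorem. The integrand on the left is $\|D^{1/2}GD^{1/2}\|_F^2$. Since $G$ is continuous, part 1 follows.

For part 2, the derivative of $2\mathscr C$ along $(1-\theta)\mu+\theta\delta_s$ at $\theta=0$ is $f(s)-\int f\,d\mu$. This is nonnegative for all $s$, so $f$ attains its minimum at every point of the support.

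Part 3 follows from parts 1 and 2 by expanding $f$ to second order at $t$. ∎

Applying part 3 on $[t_*,m]$, where $\Phi'$ is proportional to $D(t_*)$, we obtain
$$\sum_{i,j}\xi_{ij}''(\Phi_{ij}(t_*))\,D_{ij}(t_*)^2\le m.\tag{15}$$

**Theorem 7.** *Suppose that, for all $i,j$, the function $\xi_{ij}''$ is positive and $(\xi_{ij}'')^{-1/2}$ is strictly concave on $[-1,1]$. Then, for every constraint and every field, the measure $\mu$ of every minimizer of (1) has connected support. If $h=0$, the support is $[0,t_*]$.*

*Proof.* Suppose $t_1<t_2$ are in the support and $\mu((t_1,t_2))=0$. Write $A_l=\Phi(t_l)$, $D_l=D(t_l)$ and $\Delta=A_2-A_1\ne0$. Then $D_2=D_1-x(t_1)\Delta$. Diagonalize
$$D_1^{-1/2}\Delta D_1^{-1/2}=\sum_k\delta_kv_kv_k^{\mathsf T},$$
with $\delta_k>0$ and the $v_k$ orthonormal. Put $Z_k=D_1^{1/2}v_kv_k^{\mathsf T}D_1^{1/2}$ and $\tau_k=1-x(t_1)\delta_k>0$, so that $\Delta=\sum_k\delta_kZ_k$.

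Let $Z=\sum_ku_kZ_k$ with $u_k\ge0$. By Remark 1, we may let the path leave $A_1$, or arrive at $A_2$, in the direction $Z$. Part 3 of Lemma 6 gives
$$\langle Z,\xi''(A_1)\odot Z\rangle\le\sum_ku_k^2,\qquad\langle Z,\xi''(A_2)\odot Z\rangle\le\sum_k\frac{u_k^2}{\tau_k^2}.\tag{16}$$
These bounds extend to all real $u$, because $\langle Z_k,\xi''(A_l)\odot Z_{k'}\rangle\ge0$.

The next step is an instance of the monotonicity of the matrix geometric mean [1], and we prove it directly. Let
$$W_{ij}=\sqrt{\xi''(A_1)_{ij}\,\xi''(A_2)_{ij}},\qquad J_{kk'}=\langle Z_k,W\odot Z_{k'}\rangle,\qquad\mathsf T=\operatorname{diag}(\tau_k).$$
By the Cauchy–Schwarz inequality and (16), $u\cdot Ju'\le|u|\,|\mathsf T^{-1}u'|$ for all vectors $u,u'$. Thus $\|J\mathsf T\|\le1$. The matrix $J\mathsf T$ is similar to the symmetric matrix $\mathsf T^{1/2}J\mathsf T^{1/2}$, so $J\preceq\mathsf T^{-1}$. In particular,
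$$\sum_{i,j}W_{ij}\Delta_{ij}^2\le\sum_k\frac{\delta_k^2}{\tau_k}.\tag{17}$$

Now take $\Phi$ linear on $[t_1,t_2]$. Since $G(t_1)=G(t_2)=0$,
$$\sum_k\frac{\delta_k^2}{\tau_k}=\langle\Delta,P(t_2)-P(t_1)\rangle=\sum_{i,j}\Delta_{ij}^2\int_0^1\xi''(A_1+s\Delta)_{ij}\,ds.$$
For positive $y_1,y_2$ we have $\int_0^1((1-s)y_1+sy_2)^{-2}ds=(y_1y_2)^{-1}$. By strict concavity, the last integral in the display is therefore less than $W_{ij}$ whenever $\Delta_{ij}\ne0$. This contradicts (17).

Finally, let $h=0$ and suppose $t_0=\min\operatorname{supp}\mu>0$. Take $\Phi$ linear on $[0,t_0]$ and put $A=\Phi(t_0)$. On this interval $D$ is constant, so $P(t)=(t/t_0)\,\xi'(A)$. Hence
$$f(t_0)-f(0)=\tfrac12\langle A,\xi'(A)\rangle-\operatorname{Sum}\xi(A)=\sum_p\Big(\frac p2-1\Big)\sum_{i,j}\beta_p(i)\beta_p(j)A_{ij}^p.$$
This is positive, because some $A_{jj}>0$ and $\xi_{jj}$ is not quadratic. That contradicts part 2 of Lemma 6. ∎

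### 3.1 Example: full RSB for every constraint

Let $\xi_{ij}=b_ib_j\nu$, where $b_j>0$ and $\nu$ satisfies (A), and let $h=0$. For every $m$ and every constraint, the support is $[0,t_*]$. By (15), $t_*\to m$ as $\min_jb_j\to\infty$. The concavity assumption cannot be dropped, since it is already necessary for one copy [19, Proposition 1].

This covers the example in [3], where $\nu=\cosh-1$, $m=2$ and $Q_{12}=0.1$. We note that the straight path proposed there is not a minimizer. Along it, $G'=0$ would make $Q^{-1}$ a positive multiple of $\xi''(\Phi)\odot Q$, but their off-diagonal entries have opposite signs.

## 4. The zero temperature limit

In this section we prove Theorem 3. The idea is to choose the temperatures of the copies so that their energies are balanced.

Assume (A) and fix a constraint $Q$. Let $F(b)$ be the limit in Theorem 1 for $\beta_p(j)=b_j\gamma_p$ and $h=0$. The function $F$ is convex, is $C_0$-Lipschitz in each $b_j$, and satisfies $F(0)\le0$.

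Fix $\kappa\in(0,1/m)$. We take $b=\beta w$, where $\beta$ is large and $w$ lies in
$$\mathcal W=\Big\{w:\ w_j\ge\kappa,\ \sum_jw_j=1\Big\}.$$
Write $B=\operatorname{diag}(b)$. The $O(\cdot)$ terms below are uniform in $w\in\mathcal W$. Since $\nu''\ge2\gamma_2^2$, the bound (15) shows that every minimizer, for every endpoint $0\prec U\preceq Q$, satisfies
$$\|D(t_*)\|=O(1/\beta).\tag{18}$$

**Lemma 8.** *$F$ is differentiable at $b$, and $\min_j\partial_jF(b)\le\mathscr A(Q)+O(1/\beta)$.*

*Proof.* Fix a minimizer $(x,\Phi)$ at $b$. As a function of the temperatures, $\mathscr C(x,\Phi)$ is smooth and touches the convex function $F$ from above at $b$. So $F$ is differentiable there, with the same gradient; this argument is from [16]. Since $x\Phi'=-D'$ and $K=(\nu'(\Phi))'$, integration by parts gives
$$\partial_jF(b)=\sum_ib_i\int_0^mx\,\nu'(\Phi_{ij})\Phi_{ij}'\,dt=\int_0^m(DBK)_{jj}\,dt.$$
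By (18), the interval $[t_*,m]$ contributes $O(1/\beta)$.

By Theorem 7 and Lemma 6, $G$ vanishes on all of $[0,t_*]$. Differentiating gives $\Phi'=(DB)K(DB)^{\mathsf T}$ almost everywhere on this interval. Therefore (3) holds with $X=DBK$ on $[0,t_*]$ and $X=0$ afterwards. This coupled path proves the bound. ∎

**Lemma 9.** *For every coupled path $(\Psi,X)$ ending at $Q$,*
$$F(\beta w)\ge\beta\sum_jw_j\int X_{jj}\,dt-O(\log\beta),$$
*where the constant may depend on the path.*

*Proof.* For $0\prec U\preceq Q$, let $\mathscr F(U)$ be the minimum of (1) with endpoint $U$. We need three facts.

First, $\mathscr F(U)\ge\frac12\log\det U$. Indeed, the first term of (1) is nonnegative, and $D\preceq U-\Phi$.

Second, $\mathscr F$ is locally Lipschitz. To compare $U$ with a nearby $\tilde U$, replace $\Phi$ by $A\Phi A^{\mathsf T}$, where $A=\tilde U^{1/2}U^{-1/2}$. This leaves the last term of (1) unchanged, and changes the other two by at most a constant times $\|A-I\|$.

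Third, take a minimizer for $U$ and write $D_*=D(t_*)$. Keep $\mu$ and the path up to $t_*$, and move only the endpoint. This shifts $D$ by a constant matrix on $[0,t_*]$. It gives a smooth function that touches $\mathscr F$ from above at $U$, with gradient
$$\tfrac12\big[\xi'(U)+D_*^{-1}-P(t_*)\big]=\tfrac12\big[D_*^{-1}+\xi'(U)-\xi'(U-D_*)\big].\tag{19}$$
The equality uses $G(t_*)=0$.

Now let $U(t)=\beta^{-1}Q+(1-\beta^{-1})\Psi(t)$. The function $\mathscr F(U(t))$ is Lipschitz in $t$. Where it and $U$ are differentiable, its derivative is the product of (19) with $U'$. By (18),
$$\xi'(U)-\xi'(U-D_*)=B\big(\nu''(\Psi)\odot D_*\big)B+O(1).$$
With $K=\nu''(\Psi)\odot\Psi'$, we get
$$\frac d{dt}\mathscr F(U(t))=\frac{1-\beta^{-1}}2\big(\langle D_*^{-1},\Psi'\rangle+\langle BD_*B,K\rangle\big)+O(1)\ge\sum_jb_jX_{jj}-O(1).$$
The inequality comes from pairing (3) with
$$\begin{pmatrix}D_*^{-1}&-B\\-B&BD_*B\end{pmatrix}\succeq0.$$
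Integrate in $t$ and use $\mathscr F(Q/\beta)\ge-O(\log\beta)$. ∎

*Proof of Theorem 3.* Let $w$ minimize $F(\beta w)$ over $\mathcal W$. Put $e_j=\partial_jF(\beta w)$ and $e_*=\min_je_j$. If $w_j>\kappa$, weight can be moved from $j$ to any other copy, so $e_j=e_*$. By convexity and $F(0)\le0$,
$$\frac{F(\beta w)}\beta\le\sum_jw_je_j\le e_*+2C_0m\kappa.$$
Together with Lemmas 8 and 9, this gives, as $\beta\to\infty$,
$$\mathscr A(Q)-o(1)\le\frac{F(\beta w)}\beta\le e_*+2C_0m\kappa\le\mathscr A(Q)+2C_0m\kappa+o(1).\tag{20}$$

For the lower bound on $V_N^\eta$, let $b=\beta w$, and let $\mathbf 1_j$ be the $j$-th unit vector. For $\theta>0$, the Gibbs probability that $H_N(\sigma^j)\le N(e_j-\zeta/2)$ is at most
$$e^{\theta N(e_j-\zeta/2)}\,\frac{Z_N^\eta(b-\theta\mathbf 1_j)}{Z_N^\eta(b)}.$$
Choose $\theta$ small, and then $\eta$ small. By the differentiability of $F$, Theorem 1 and Gaussian concentration, this bound is exponentially small with high probability. A union bound over $j$ gives $V_N^\eta(Q)\ge e_*-\zeta/2$. By (20), this is at least $\mathscr A(Q)-\zeta$ if $\kappa$ is small and $\beta$ is large.

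For the upper bound, fix $\varrho>0$. We claim that, for small $\eta$ and large $N$, the points of $\mathcal Q_N^\eta$ within distance $\varrho\sqrt N$ of any given one have measure at least $e^{-C(\varrho,Q)N}$.

Indeed, $\mathcal Q_N^\eta$ has measure at least $e^{-C(Q)N}$, by Theorem 1 without interactions. It is covered by $e^{C(\varrho,m)N}$ balls of radius $\varrho\sqrt N/4$, and one of them carries at least the average share of its measure. Any two points of $\mathcal Q_N^\eta$ agree up to a common rotation and an error $O(\sqrt{\eta N})$. So this ball can be rotated to lie near the given point, which proves the claim.

Restrict the partition function to this neighborhood of a maximizer and use (2). We obtain
$$V_N^\eta(Q)\le\frac{\log Z_N^\eta(\beta w)}{\beta N}+C_0\varrho+\frac{C(\varrho,Q)}\beta.$$
Choose $\kappa$ and $\varrho$ small, then $\beta$ large, then $\eta$ small. Theorem 1, Gaussian concentration and (20) give $V_N^\eta(Q)\le\mathscr A(Q)+\zeta$ with high probability. ∎
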